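# On the second conjugate of nonlinear compositions and the delta-convex classification of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The biconjugate, taken on the bidual, is additive on Lipschitz convex functions, and so it is defined for their differences. Let $F$ map a convex subset of a real normed space into a real normed space $Y$, and assume that $g\circ F$ is such a difference for every Lipschitz convex function $g$ on $Y$. We prove that $F$ has a unique extension $F^{**}$ to the weak\* closure of its domain such that $(g\circ F)^{**}=g^{**}\circ F^{**}$ for all these $g$. Nothing more is assumed about the spaces, and $F$ need not have a control function. For mappings of this class between open subsets of Banach spaces we also construct, at every point, linear lexicographic derivatives which obey an exact chain rule. It follows that two real Banach spaces, separable or not, are linearly isomorphic if and only if their algebras of differences of continuous convex functions are isomorphic.

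**Keywords** Biconjugate · Bidual · Chain rule · Delta-convex function · Lexicographic derivative · Nonlinear classification of Banach spaces

**Mathematics Subject Classification (2020)** 46N10 · 46B10 · 46B80 · 49J52

## 1 Introduction

The second conjugate extends a convex function from a normed space $X$ to its bidual. Fitzpatrick and Simons [12] showed that, under a qualification condition, it commutes with the maximum of two functions; see also [6]. Zălinescu [24] treated in the same way sums, convolutions, compositions with linear operators and the operation of Maréchal [18]. Infinite families of functions were considered recently in [11]. These results are obtained operation by operation, each from a formula for the first conjugate. One would like to know whether a general rule lies behind them.

By the sum formula, $(f_1-f_2)^{**}:=f_1^{**}-f_2^{**}$ is well defined for Lipschitz convex $f_1,f_2$. Call a mapping $F$ a *d.c. morphism* if $g\circ F$ is a difference of this kind for every Lipschitz convex $g$. These are exactly the mappings for which the left-hand side of
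$$(g\circ F)^{**}=g^{**}\circ F^{**}$$
is defined in this way for all such $g$. Our first result (Theorem 1) is that the formula then always holds, for a uniquely determined $F^{**}$. So biconjugation, although defined by linear duality, commutes with every nonlinear change of variables that preserves these differences. We have no formula for $(g\circ F)^*$ in this generality, and the proof rests instead on Brouwer's theorem and a martingale estimate. The theorem concerns Lipschitz functions; it does not contain the formulas of [24] for functions with infinite values.

We then ask how much such a change of variables can alter the space. A bi-Lipschitz bijection can change the isomorphism class of a Banach space; see [1] for nonseparable spaces and the recent preprint [20] for separable ones. We show that a bijection which preserves the differences of continuous convex functions cannot. Indeed, a d.c. morphism between open subsets of Banach spaces has linear lexicographic derivatives at every point, and they satisfy an exact chain rule (Theorem 2). Hence a Banach space is determined up to linear isomorphism by its algebra of differences of continuous convex functions (Theorem 3). These results need neither separability nor the Radon–Nikodým property.

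## 2 Notation and preliminary results

All spaces are real, and $X,Y,Z$ are normed spaces unless stated otherwise. We regard $X$ as a subspace of $X^{**}$ and write $\langle x^*,z\rangle$ for $x^*\in X^*$ and $z\in X^{**}$. The closed unit ball is $B_X$, the standard simplex of $\mathbb R^m$ is $\Delta_m$, and $\operatorname{lip}$ denotes the Lipschitz constant. Throughout, $U\subset X$ is a nonempty convex set, $\iota_U$ is its indicator function and $\widetilde U$ is its $w^*$-closure in $X^{**}$.

Let $\mathrm{CL}(X)$ be the cone of Lipschitz convex functions $f:X\to\mathbb R$. For such an $f$ the biconjugate $f^{**}:X^{**}\to\mathbb R$ is a $w^*$-lower semicontinuous extension of $f$ with the same Lipschitz constant. We use the following cases of [24, (7), Props. 6 and 7]. For $f,g\in\mathrm{CL}(X)$ and a continuous linear $A:Z\to X$,
$$(f\vee g)^{**}=f^{**}\vee g^{**},\qquad (f+\iota_U)^{**}=f^{**}+\iota_{\widetilde U},\qquad (f\circ A)^{**}=f^{**}\circ A^{**}.\tag{1}$$
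We work with Lipschitz functions because the biconjugate of a continuous convex function can have infinite values [5].

A finite dimensional subspace $E\subset Y^{**}$ is $w^*$-closed, and so
$$d(y,E)=\sup\{\langle y^*,y\rangle \mid y^*\in B_{Y^*},\ y^*\text{ annihilates }E\}\quad\forall y\in Y.\tag{2}$$

Let $\mathrm{DL}(U)$ be the space of functions $\phi=(f_1-f_2)|_U$ with $f_1,f_2\in\mathrm{CL}(X)$, and let $[\phi]_U$ be the infimum of $\operatorname{lip}f_1+\operatorname{lip}f_2$ over these representations. Every Lipschitz convex function on $U$ extends to a member of $\mathrm{CL}(X)$. The space $\mathrm{DL}(U)$ is a vector lattice. For bounded $U$ it is also an algebra, because the square of a nonnegative convex function is convex.

We call $F:U\to Y$ a *d.c. morphism*, or simply a *morphism*, if
$$g\circ F\in\mathrm{DL}(U)\quad\forall g\in\mathrm{CL}(Y).$$
This follows the definition of DC maps in metric geometry (see [17]). Compositions of morphisms are morphisms.

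The delta-convex mappings of Veselý and Zajíček [22] provide examples. Say that $F$ is *controlled* by $f\in\mathrm{CL}(X)$ if $F$ is Lipschitz and $y^*\circ F+f$ is convex on $U$ for every $y^*\in B_{Y^*}$. Then, for $g\in\mathrm{CL}(Y)$, the function $g\circ F+(\operatorname{lip}g)f$ is a supremum of convex functions, and so $F$ is a morphism. Proposition 2 shows that the converse fails.

**Lemma 1** (i) *If a net $(\phi_i)$ with $[\phi_i]_U\le c$ converges pointwise to $\phi:U\to\mathbb R$, then $\phi\in\mathrm{DL}(U)$ and $[\phi]_U\le c$. The infimum defining $[\phi]_U$ is attained.*

(ii) *Let $U_1\supset U_2\supset\cdots$ be nonempty convex sets and $F:U_1\to Y$. Assume that for every $g\in\mathrm{CL}(Y)$ there is $n$ with $g\circ F|_{U_n}\in\mathrm{DL}(U_n)$. Then there are $n$ and $c$ such that, for $U=U_n$,*
$$[g\circ F]_U\le c\operatorname{lip}g\quad\forall g\in\mathrm{CL}(Y).\tag{3}$$
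*In particular, every morphism satisfies* (3) *for some $c$, and is then $c$-Lipschitz.*

*Proof* (i) Take almost optimal representations in which $f_2$ vanishes at a fixed point of $U$, and apply Tychonoff's theorem.

(ii) The space $\{\psi\in\mathrm{DL}(Y)\mid\psi(0)=0\}$ is complete for the norm $[\cdot]_Y$, since in an absolutely convergent series the two convex parts can be summed separately. It is covered by the symmetric convex sets $\{\psi\mid[\psi\circ F]_{U_n}\le n\}$, which are closed by (i). By Baire's theorem one of them is a neighborhood of $0$. For the Lipschitz estimate take $g\in B_{Y^*}$. □

**Lemma 2** *Let $(v_n)$ be a weakly Cauchy sequence in a Banach space $Y$ which does not converge in norm. After passing to a subsequence, there are $\rho>0$ and $y_n^*\in B_{Y^*}$ with*
$$\langle y_n^*,v_n\rangle>2\rho,\qquad|\langle y_n^*,v_m\rangle|<\rho\quad(m\ne n).\tag{4}$$
*Consequently, a sequence in $Y$ converges in norm if every continuous sublinear function has a finite limit along it.*

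*Proof* Let $w\in Y^{**}$ be the $w^*$-limit of $(v_n)$. The sequence is bounded and not totally bounded. So there is $\rho>0$ with $\limsup_n d(v_n,E)>2\rho$ for every finite dimensional $E\subset Y^{**}$. Select the terms one at a time, each at distance greater than $2\rho$ from the span of $w$ and the terms already selected, and choose its functional by (2). The earlier functionals annihilate $w$, and so they are smaller than $\rho$ in absolute value at the new term if its index is large. This gives (4). For the last assertion consider linear functionals and then $g:=\sup_n y^*_{2n}$. □

A *bush of height $n$* in a convex set $C$ is a family $(x_\nu)\subset C$ indexed by a finite rooted tree whose leaves all have depth $n$, together with weights $\lambda_\mu>0$, such that each inner node $\nu$ satisfies
$$\sum_\mu\lambda_\mu=1,\qquad x_\nu=\sum_\mu\lambda_\mu x_\mu,$$
where $\mu$ runs over the children of $\nu$. We write $\mu>\nu$ if $\mu$ is a proper descendant of $\nu$. Trees and martingales were used to test delta-convexity in [8,16]. We need the following form of the test.

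**Lemma 3** *Let $F$ satisfy* (3) *and let $(x_\nu)$ be a bush of height $n\ge1$ in a convex set $C\subset U$. If each $F(x_\nu)$ has distance at least $\rho$ from $\operatorname{conv}\{F(x_\mu)\mid\mu\ne\nu\}$, then $n\rho\le c\operatorname{diam}C$.*

*Proof* Let $m_k(\phi)$ be the mean of $\phi(x_\nu)$ over the nodes of depth $k$, each node being given the product of the weights on its path from the root. For $f\in\mathrm{CL}(X)$ these means are nondecreasing in $k$, and their total increase is at most $\operatorname{lip}f\cdot\operatorname{diam}C$. Hence
$$\sum_{k=1}^n|m_k(\phi)-m_{k-1}(\phi)|\le[\phi]_U\operatorname{diam}C\quad\forall\phi\in\mathrm{DL}(U).$$
Let $g$ be the distance to the convex hull of the points $F(x_\mu)$ with $\mu$ of odd depth. Then $m_k(g\circ F)=0$ for odd $k$ and $m_k(g\circ F)\ge\rho$ for even $k$. □

## 3 The biconjugate of $f_1-f_2$

Let $z\in\widetilde U$. By a *$z$-set* we mean a set $\{x\in U\mid f(x)<0\}$, where $f\in\mathrm{CL}(X)$ and $f^{**}(z)<0$. All $z$-sets are convex, and $\{x\in U\mid\|x\|<\|z\|+1\}$ is a bounded one.

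**Proposition 1** *The $z$-sets form a base of a filter $\mathcal F_z$ on $U$, and $\lim_{\mathcal F_z}f=f^{**}(z)$ for every $f\in\mathrm{CL}(X)$. Hence, for $\phi=(f_1-f_2)|_U\in\mathrm{DL}(U)$,*
$$\phi^{**}(z):=f_1^{**}(z)-f_2^{**}(z)=\lim\nolimits_{\mathcal F_z}\phi$$
*does not depend on the representation of $\phi$.*

*Proof* If $f\ge0$ on $U$, then $f^{**}(z)\ge0$ by the second formula in (1). So $z$-sets are nonempty. By the first formula the intersection of two $z$-sets is a $z$-set. The definition gives $\limsup_{\mathcal F_z}f\le f^{**}(z)$. Applied to $\pm x^*$, this shows that $\mathcal F_z$ converges weak\* to $z$. Lower semicontinuity then gives $\liminf_{\mathcal F_z}f\ge f^{**}(z)$. □

Note that Proposition 1 is a version of the density of $X$ in $X^{**}$ for the topology $\mathcal T_{\mathcal{CLB}}$ of Simons [21]. If $\phi$ is convex, then by (1) the function $\phi^{**}$ is, on $\widetilde U$, the usual biconjugate of $\phi$ extended by $+\infty$. The map $\phi\mapsto\phi^{**}$ preserves linear and lattice operations, and also products when $U$ is bounded.

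The next example comes from the right multiplication of convex functions used in [24, Sects. 5 and 6].

**Proposition 2** *Let $0<s_0<s_1$. The mapping $P(s,x):=x/s$ is a morphism from $[s_0,s_1]\times B_X$ into $X$. If $X$ is a nonreflexive Banach space, then $P$ is not controlled.*

*Proof* For $g\in\mathrm{CL}(X)$, the function $g\circ P$ is the product of the Lipschitz convex functions $1/s$ and $s\,g(x/s)$. So $P$ is a morphism.

Assume that $f$ controls $P$. On any segment, the difference between the mean of $P$ at the endpoints and its value at the midpoint is bounded in norm by the same difference for $f$. Let $s<s'$, and use this for the segment from $(s,x)$ to $(s',x')$ and for the segment from $(s,x')$ to $(s',x)$. Fix $z\in B_{X^{**}}$, let $x,x'$ follow the filter $\mathcal F_z$ on $B_X$, and set $\omega(s):=\lim_{\mathcal F_z}f(s,\cdot)$. Since $z$-sets are convex, we get
$$\tfrac12\Big(\frac1s-\frac1{s'}\Big)\limsup_{x,x'}\|x-x'\|\le\omega(s)+\omega(s')-2\omega\Big(\frac{s+s'}2\Big).$$
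Let $s,s'$ tend symmetrically to a point of differentiability of the convex function $\omega$. It follows that $\mathcal F_z$ is a Cauchy filter, whence $z\in X$. So $X$ is reflexive. □

## 4 The biconjugate of $g\circ F$

**Theorem 1** *Let $X,Y$ be normed spaces, $U\subset X$ a nonempty convex set and $F:U\to Y$ a morphism. There is a unique mapping $F^{**}:\widetilde U\to Y^{**}$ such that*
$$(g\circ F)^{**}=g^{**}\circ F^{**}\quad\forall g\in\mathrm{CL}(Y).\tag{5}$$

*Proof* Fix $z\in\widetilde U$. In this proof all limits in $x$ or $u$ are taken along $\mathcal F_z$. Let $c$ be as in (3), let $U_0$ be a bounded $z$-set and fix $R>c\operatorname{diam}U_0$.

The mapping $F$ is bounded on $U_0$, and each $y^*\circ F$ has a limit by Proposition 1. So $w:=w^*\text{-}\lim_u F(u)$ exists in $Y^{**}$. For linear $g$, formula (5) forces us to define $F^{**}(z):=w$. For any $g\in\mathrm{CL}(Y)$, lower semicontinuity gives $g^{**}(w)\le\lim_u g(F(u))$. Suppose that this inequality is strict for some $g$. We may assume that
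$$\operatorname{lip}g\le1,\qquad g^{**}(w)=0,\qquad\lim_u g(F(u))=20\delta>0.$$
We shall construct bushes which contradict Lemma 3. Step 2 separates the image of each node from those of its descendants. Step 3 separates it from the images of all other nodes, by a perturbation whose size is fixed in Step 1.

*Step 1.* For $x\in U$ and $t\in[0,1]$ the mapping $u\mapsto F((1-t)x+tu)$ is a morphism. Let $W_t(x)\in Y^{**}$ be its $w^*$-limit. For finite dimensional subspaces $E\subset Y^{**}$ set
$$\theta_E(x,t):=\lim_u d\big(F((1-t)x+tu),E\big),\qquad\theta(x,t):=\inf_E\theta_E(x,t).$$
The limit exists because $d(\cdot,E)\in\mathrm{CL}(Y)$. We claim that
$$\limsup_u\|F((1-t)x+tu)-W_t(x)\|\le2\theta(x,t).\tag{6}$$
Indeed, let $e_u\in E$ be a nearest point to $F((1-t)x+tu)$. Along any ultrafilter finer than $\mathcal F_z$, the points $e_u$ converge in norm to some $e$, and $\|W_t(x)-e\|\le\theta_E(x,t)$ by $w^*$-lower semicontinuity of the norm. The triangle inequality gives (6).

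For fixed $u,t,E$, the function $x\mapsto d(F((1-t)x+tu),E)$ has $[\cdot]_U\le c$. Apply Lemma 1 (i) first to the limit in $u$ and then to the decreasing limit in $E$. We obtain $\theta(\cdot,t)\in\mathrm{DL}(U)$, and so $\theta(t):=\lim_x\theta(x,t)$ exists. The function $\theta$ is $R$-Lipschitz on $[0,1]$ and $\theta(0)=0$. Since $g(F(u))\le\|F(u)-w\|$, relation (6) gives $\theta(1)\ge10\delta$.

Fix $t$ with $\theta(t)=\delta$, and set
$$H(x,u):=F((1-t)x+tu),\qquad W:=W_t,\qquad M:=\frac{4(R+\delta)}\delta,\qquad\kappa:=\frac\delta M<\frac\delta4.$$
The mapping $W$ is $c$-Lipschitz. Choose a $z$-set $C_0\subset U_0$ on which $g\circ F>19\delta$ and $|\theta(\cdot,t)-\delta|<\kappa$. By (6),
$$\limsup_u\|H(x,u)-W(x)\|<3\delta\quad\forall x\in C_0.\tag{7}$$
For each $x\in C_0$ we can therefore choose $V(x)\in Y$, of the form $H(x,u)$ with $u\in C_0$, such that
$$\|V(x)-W(x)\|<3\delta,\qquad g(V(x))>19\delta.\tag{8}$$

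*Step 2.* We show that for every $n\ge0$ and every $z$-set $C\subset C_0$ there are a bush $(x_\nu)$ of height $n$ in $C$ and functionals $y_\nu^*\in B_{Y^*}$ such that
$$\langle y_\nu^*,W(x_\nu)-W(x_\mu)\rangle>9\delta\quad\text{whenever }\mu>\nu.\tag{9}$$
For $n=0$ take any point of $C$ and the zero functional. Assume that the assertion holds for $n$ and all $C$, and fix $C$. Let $K:=(B_{Y^*},w^*)$ and
$$\psi(v,y^*):=\langle y^*,v\rangle-g^*(y^*)\in[-\infty,\infty)\qquad(v\in Y^{**},\ y^*\in K).$$
The function $\psi(v,\cdot)$ is concave, and it is upper semicontinuous when $v\in Y$.

Let $v^*\in K$. Since $\lim_u\psi(F(u),v^*)=\psi(w,v^*)\le0$, there is a $z$-set $C'\subset C$ on which $\psi(F(\cdot),v^*)<\delta$. For $x\in C'$, convexity of $C'$ gives $\psi(W(x),v^*)\le\delta$, and so $\psi(V(x),v^*)<4\delta$. Take a bush $(x_\mu)$ of height $n$ in $C'$ as in the induction hypothesis. Then
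$$O:=\{y^*\in K\mid\psi(V(x_\mu),y^*)<4\delta\ \text{for all }\mu\}$$
is an open neighborhood of $v^*$. Finitely many such sets $O_1,\dots,O_m$ cover $K$. Let $p:K\to\Delta_m$ be a partition of unity subordinate to this cover. Let $r_1,\dots,r_m$ be the roots of the corresponding bushes, and put $r(\lambda):=\sum_i\lambda_ir_i\in C$ for $\lambda\in\Delta_m$.

By (8), a subgradient $y^*$ of $g$ at $V(r(\lambda))$ satisfies $\psi(W(r(\lambda)),y^*)>16\delta$. The same $y^*$ satisfies this inequality in a neighborhood of $\lambda$. Using a partition of unity on $\Delta_m$ and the concavity of $\psi$, we get a continuous $\sigma:\Delta_m\to K$ with
$$\psi(W(r(\lambda)),\sigma(\lambda))>16\delta\quad\forall\lambda\in\Delta_m.$$
By Brouwer's theorem $p\circ\sigma$ has a fixed point $\lambda$. Put $y^*:=\sigma(\lambda)$. If $\lambda_i>0$, then $y^*\in O_i$, and so $\psi(W(x_\mu),y^*)<7\delta$ at every node of the $i$th bush. Attach the bushes with $\lambda_i>0$ to the new root $r(\lambda)$ with weights $\lambda_i$, and assign $y^*$ to this root. Since $g^*(y^*)$ is finite, (9) follows by subtraction.

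*Step 3.* Fix $n\ge1$ and a bush of height $n$ in $C_0$ satisfying (9). We may replace each child, together with its subtree, by several copies which share its weight. So we may assume that all weights are at most $\delta/(4R)$.

Number the leaves $1,\dots,N$ in such a way that the leaves of the subtree at any node $\nu$ form an interval $I_\nu$. Let $p_\mu$ be the probability on $I_\mu$ given by the products of the weights along the paths starting at $\mu$. If $\mu$ is neither $\nu$ nor a descendant of $\nu$, then
$$p_\mu(I_\nu)\le\delta/(4R).\tag{10}$$

We choose successively $z$-sets $C_0\supset C_1\supset\dots\supset C_N$, points $u_j\in C_j$ and functionals $b_\nu^*\in B_{Y^*}$. The functional $b_\nu^*$ is chosen at stage $\max I_\nu$. Once $u_1,\dots,u_j$ are known, where $j\ge0$, define
$$H_\mu^j(u):=H\Big(x_\mu,\ \sum_{k\le j}p_\mu(k)u_k+\sum_{k>j}p_\mu(k)u\Big),\qquad w_\mu^j:=w^*\text{-}\lim_uH_\mu^j(u).$$
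The limit exists because $H^j_\mu$ is a morphism.

At stage $j$, take a finite dimensional $E_j\subset Y^{**}$ which contains all $w_\mu^{j-1}$ and is so large that $|\theta_{E_j}(x_\mu,t)-\delta|<\kappa$ for all $\mu$. Using also (7), take a $z$-set $C_j\subset C_{j-1}$ such that, for all $u\in C_j$ and all $\mu$,

(a) $\|H(x_\mu,u)-W(x_\mu)\|<3\delta$;

(b) $|d(H(x_\mu,u),E_j)-\delta|<\kappa$;

(c) $|\langle b_\nu^*,H_\mu^{j-1}(u)-w_\mu^{j-1}\rangle|<\delta/4$ for every $\nu$ with $\max I_\nu=j-1$.

Pick $u_j\in C_j$. For each $\nu$ such that $I_\nu=\{i,\dots,j\}$ for some $i$, set
$$\bar u_\nu:=\sum_kp_\nu(k)u_k\in C_i,\qquad y_\nu:=H(x_\nu,\bar u_\nu).$$
By (b) at stage $i$ and by (2), there is $b_\nu^*\in B_{Y^*}$ which annihilates $E_i$ and satisfies $\langle b_\nu^*,y_\nu\rangle>\delta-\kappa$. This completes stage $j$.

The points $(1-t)x_\nu+t\bar u_\nu$ form a bush of height $n$ in $U_0$, and their images under $F$ are the $y_\nu$. We claim that
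$$\langle y_\nu^*+Mb_\nu^*,\,y_\nu-y_\mu\rangle>\delta\quad\text{whenever }\mu\ne\nu.\tag{11}$$
Let $I_\nu=\{i,\dots,j\}$. If $\mu>\nu$, then $\bar u_\mu\in C_i$, and so $\langle b_\nu^*,y_\mu\rangle\le d(y_\mu,E_i)<\delta+\kappa$. By (9) and (a), the left-hand side of (11) exceeds $9\delta-6\delta-2M\kappa=\delta$.

Now let $\mu$ be neither $\nu$ nor a descendant of $\nu$. We have $\langle b_\nu^*,w_\mu^{i-1}\rangle=0$. By (10), $\|H_\mu^j(u)-H_\mu^{i-1}(u)\|\le\delta/4$ for $u\in U_0$, whence $\|w_\mu^j-w_\mu^{i-1}\|\le\delta/4$. If $p_\mu$ has no mass beyond $j$, then $y_\mu=w_\mu^j$. Otherwise $y_\mu=H_\mu^j(u)$ for a convex combination $u$ of $u_{j+1},\dots,u_N$, and (c) at stage $j+1$ applies to this $u$. In both cases $\langle b_\nu^*,y_\mu\rangle<\delta/2$. Since $\|y_\nu-y_\mu\|\le R$, the left-hand side of (11) exceeds
$$M(\delta/2-\kappa)-R>M\delta/4-R=\delta.$$

By (11), Lemma 3 applies with $\rho=\delta/(1+M)$ and gives $n\delta\le(1+M)R$. But $\delta$, $M$ and $R$ do not depend on $n$. This contradiction proves (5). □

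The use of Brouwer's theorem in Step 2 is the coincidence argument of Fan and Browder [7]. Step 3 adapts the construction of almost triangular systems by James [15].

**Corollary 1** *The mapping $F^{**}$ extends $F$, has the same Lipschitz constant, and is a morphism from $\widetilde U$ into $Y^{**}$. If $V\subset Y$ is convex, $F(U)\subset V$ and $G:V\to Z$ is a morphism, then*
$$(G\circ F)^{**}=G^{**}\circ F^{**}.\tag{12}$$

*Proof* Taking $g$ linear in (5), we see that $F^{**}|_U=F$. Let $z,z'\in\widetilde U$ and consider the filter $\mathcal F_{(z,z')}$ on $U\times U$. By Proposition 1 and the third formula in (1), along this filter $\|x-x'\|\to\|z-z'\|$ and $F(x)-F(x')\to F^{**}(z)-F^{**}(z')$ weak\*. Hence $\operatorname{lip}F^{**}=\operatorname{lip}F$.

From (3) and (5) we get $[g^{**}\circ F^{**}]_{\widetilde U}\le c\operatorname{lip}g$. Let $h\in\mathrm{CL}(Y^{**})$. On any finite set, $h$ equals a maximum of finitely many affine functions with slopes of norm at most $\operatorname{lip}h$. By Goldstine's theorem and (1), $h$ is thus a pointwise limit of functions $g^{**}$ with $\operatorname{lip}g\le\operatorname{lip}h$. Lemma 1 (i) shows that $F^{**}$ is a morphism.

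Finally, $F^{**}(\widetilde U)\subset\widetilde V$, and (5) extends by linearity to $\mathrm{DL}(V)$. Applying it to $z^*\circ G$ with $z^*\in Z^*$ gives (12). □

Note that for $F$ controlled by $f$, formula (5) can also be deduced from the known conjugate of a convex composite function [23, Sect. 2.8], because $(F,f)$ is convex with respect to the cone $\{(y,r)\mid\|y\|\le r\}$. This argument does not apply to the mapping of Proposition 2 in nonreflexive Banach spaces. For that mapping $P^{**}(s,z)=z/s$. So, for Lipschitz convex $f$ and $k$, and on bounded convex sets where $k$ has a positive lower bound, Theorem 1 shows that $k(y)f(x/k(y))$ has the biconjugate $k^{**}(y^{**})f^{**}(x^{**}/k^{**}(y^{**}))$. This agrees with [24, Prop. 10].

For comparison, the Aron–Berner extension of analytic mappings to the bidual [2] does not satisfy the analogue of (12) in all Banach spaces; it fails on $\ell_1$ [10].

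In Theorem 1 it is not enough to assume that $y^*\circ F\in\mathrm{DL}(U)$ for all $y^*\in Y^*$. To see this, let $U$ consist of the $x\in c_0$ with $x_1=1$ and $0\le x_n-x_{n+1}\le1/2$ for all $n$, and define $F:U\to c_0$ by
$$F(x)_n:=\min\{x_n,\,1-x_n,\,1/4\}.$$
The coordinates of $F$ are concave and $1$-Lipschitz, so $[y^*\circ F]_U\le\|y^*\|$. For $z:=(1,1,\dots)\in\widetilde U$ the weak limit of $F$ along $\mathcal F_z$ is $0$. Yet $\|F(x)\|=1/4$ for all $x\in U$. Thus (5) fails for $g=\|\cdot\|$, although $g\circ F$ is constant.

## 5 The linear parts of a morphism

In this section $X,Y,Z$ are Banach spaces. Let $F$ be a $Y$-valued mapping defined near $a\in X$. We call it a *morphism at $a$* if, for every $g\in\mathrm{CL}(Y)$, the function $g\circ F$ is a difference of continuous convex functions on some ball centered at $a$. Continuous convex functions are locally Lipschitz. So, by Lemma 1 (ii), $F$ then satisfies (3) on one such ball.

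Let $\mathbf h=(h_\alpha)_{\alpha<\tau}$ be a family in $X$ indexed by an ordinal $\tau$. Writing $F'(a;\cdot)$ for the one-sided directional derivative, consider the recursion
$$F_0:=F'(a;\cdot),\qquad F_{\alpha+1}:=F_\alpha'(h_\alpha;\cdot),\qquad F_\gamma:=\lim_{\alpha\uparrow\gamma}F_\alpha\quad(\gamma\text{ a limit ordinal}),\tag{13}$$
where all limits are pointwise and in norm. For finite families this is the lexicographic differentiation of Nesterov [19]. The main difficulty in general is the convergence at limit ordinals.

For a positively homogeneous Lipschitz mapping $P:X\to Y$ set
$$L(P):=\{e\in X\mid P(x+se)=P(x)+sP(e)\ \ \forall x\in X,\ s\in\mathbb R\}.$$
This is a closed subspace on which $P$ is linear. If $Q:=P'(h;\cdot)$ exists, then $Q(x)=\lim_{r\to\infty}[P(rh+x)-rP(h)]$. It follows that $L(Q)$ contains $L(P)\cup\{h\}$, that $Q=P$ on this set, and that $P'(h+e;\cdot)=Q$ for $e\in L(P)$. Therefore, as far as (13) is defined,
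$$L(F_\alpha)\cup\{h_\alpha\}\subset L(F_\beta)\quad\text{and}\quad F_\beta=F_\alpha\ \text{ on }L(F_\alpha)\cup\{h_\alpha\}\qquad(\alpha<\beta).\tag{14}$$

**Lemma 4** *Let $\phi\in\mathrm{DL}(X)$ be positively homogeneous. The recursion* (13) *starting from $\phi_0=\phi$ is defined for every $\mathbf h$, and the total variation of $\alpha\mapsto\phi_\alpha(x)$ is at most $2[\phi]_X\|x\|$.*

*Proof* Take directional derivatives at $0$ in an optimal representation of $\phi$. This gives $\phi=p-q$, with $p,q$ sublinear and $\operatorname{lip}p+\operatorname{lip}q\le[\phi]_X$. The function $p'(h;\cdot)$ is sublinear and is at most $p$. So the $p_\alpha$ exist, they decrease with $\alpha$, and $|p_\alpha(x)|\le\operatorname{lip}p\cdot\|x\|$. The same holds for $q$, and $\phi_\alpha=p_\alpha-q_\alpha$. □

**Theorem 2** *Let $X,Y,Z$ be Banach spaces and let $F$ be a $Y$-valued morphism at $a\in X$.*

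(i) *For every family $\mathbf h=(h_\alpha)_{\alpha<\tau}$ the mappings $F_\alpha:X\to Y$, $\alpha\le\tau$, exist. If $\mathbf h$ spans a dense subspace of $X$, then $D_{\mathbf h}F(a):=F_\tau$ is a continuous linear operator.*

(ii) *Let $\mathbf h$ span a dense subspace, let $T:=D_{\mathbf h}F(a)$, and let $G$ be a $Z$-valued morphism at $F(a)$. Let $\mathbf k$ be the family $(Th_\alpha)_{\alpha<\tau}$ followed by any well-ordered family spanning a dense subspace of $Y$. Then*
$$D_{\mathbf h}(G\circ F)(a)=D_{\mathbf k}G(F(a))\circ D_{\mathbf h}F(a).$$

*Proof* (i) Let $F$ satisfy (3) on a ball centered at $a$. For $g$ continuous and sublinear, the function $g(F(\cdot)-F(a))$ has directional derivatives at $a$. In other words, $g\big(s^{-1}[F(a+sx)-F(a)]\big)$ converges as $s\downarrow0$. By Lemma 2, $F'(a;x)$ exists in norm.

For any $g\in\mathrm{CL}(Y)$, the function $g_s(y):=s\,g(s^{-1}[y-F(a)])$ has the same Lipschitz constant as $g$, and
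$$g(F'(a;x))=\lim_{s\downarrow0}s^{-1}g_s(F(a+sx)).$$
Lemma 1 (i) shows that $F'(a;\cdot)$ satisfies (3) on $X$ with the same $c$. This argument also covers the successor steps in (13), and (3) is preserved by pointwise limits. It remains to prove that these limits exist.

Let $\gamma$ be a limit ordinal such that $F_\alpha$ exists for all $\alpha<\gamma$, and suppose that $(F_\alpha(x))_{\alpha<\gamma}$ is not Cauchy for some $x$. Then there are $\alpha_1<\alpha_2<\dots<\gamma$ such that $v_n:=F_{\alpha_n}(x)$ does not converge. For $y^*\in Y^*$ we have $y^*\circ F_\alpha=(y^*\circ F_0)_\alpha$, and so $(v_n)$ is weakly Cauchy by Lemma 4. We may therefore assume that (4) holds. By (14) the subspaces $Y_n:=F_{\alpha_n}(L(F_{\alpha_n}))$ of $Y$ increase with $n$.

Fix $N\ge2$. We claim that there are $m$ and functionals $w_j^*\in2B_{Y^*}$, $m<j\le m+N$, which satisfy (4) for indices in this range and for which $A:=(w_j^*)_j:Y\to\mathbb R^N$ has the property
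$$A(Y_{m+N})=A(Y_m).\tag{15}$$
If the dimensions of the $Y_n$ are bounded, then $(Y_n)$ is eventually constant; take $m$ large and $w_j^*:=y_j^*$. Otherwise take $m$ with $\dim Y_m\ge N$. An arbitrarily small perturbation makes $y^*_{m+1},\dots,y^*_{m+N}$ linearly independent on $Y_m$, and then $A(Y_m)=\mathbb R^N$. This proves the claim.

Let $\alpha_m\le\alpha<\alpha_{m+N}$. By (14), $F_\alpha(h_\alpha)\in Y_{m+N}$. By (14) and (15) there is $e_\alpha\in L(F_{\alpha_m})$ such that $\bar h_\alpha:=h_\alpha+e_\alpha$ satisfies $AF_\alpha(\bar h_\alpha)=0$. Moreover, $F_\alpha'(\bar h_\alpha;\cdot)=F_{\alpha+1}$.

Let $g$ be the maximum of the $w_j^*$ with $j$ even. This sublinear function is invariant under translations by $\ker A$. Hence, for $\xi\in X$,
$$(g\circ F_\alpha)'(\bar h_\alpha;\xi)=\lim_{r\to\infty}g\big(F_\alpha(r\bar h_\alpha+\xi)-rF_\alpha(\bar h_\alpha)\big)=g(F_{\alpha+1}(\xi)).$$
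Since $g$ is continuous, the functions $g\circ F_\alpha$, $\alpha_m\le\alpha\le\alpha_{m+N}$, are exactly those obtained from $g\circ F_{\alpha_m}$ by the recursion along $(\bar h_\alpha)$. From (4) and Lemma 4 we get
$$(N-1)\rho\le\sum_{j=m+1}^{m+N-1}|g(v_{j+1})-g(v_j)|\le2[g\circ F_{\alpha_m}]_X\|x\|\le4c\|x\|.$$
This is impossible for large $N$, and so $F_\gamma$ exists. If $\mathbf h$ spans a dense subspace, then $L(F_\tau)=X$ by (14).

(ii) By (14), $k_\alpha=F_\alpha(h_\alpha)$ for $\alpha<\tau$. Use the chain rule for directional derivatives of Lipschitz mappings at the initial and successor steps, and the uniform Lipschitz bound at limit steps. This gives
$$(G\circ F)_\alpha=G_\alpha\circ F_\alpha\quad(\alpha\le\tau).\tag{16}$$
By (14) again, both operators in (ii) take the value $G_\alpha(k_\alpha)$ at $h_\alpha$. Hence they coincide. □

If $F$ is Gâteaux differentiable at $a$, then $D_{\mathbf h}F(a)$ is its derivative. In general $F$ need not have any point of Gâteaux differentiability, as the norm of $\ell_1(\Gamma)$ with $\Gamma$ uncountable shows.

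**Corollary 2** *Let $X,Y$ be Banach spaces and let $F$ be a $Y$-valued morphism at $a\in X$. Lipschitz constants are taken on neighborhoods of $a$ and $F(a)$.*

(i) *If $\|F(x)-F(x')\|\ge\eta\|x-x'\|$ near $a$, then there is a linear $T:X\to Y$ with $\eta\|x\|\le\|Tx\|\le\operatorname{lip}F\cdot\|x\|$ for all $x$.*

(ii) *If $G$ is an $X$-valued morphism at $F(a)$ and $G\circ F$ is the identity near $a$, then there are linear operators $T,S$ with $ST=I_X$, $\|T\|\le\operatorname{lip}F$ and $\|S\|\le\operatorname{lip}G$. If $F$ is linear, one can take $T=F$.*

(iii) *If, in addition, $F\circ G$ is the identity near $F(a)$, then one can also have $TS=I_Y$. So $X$ and $Y$ are linearly isomorphic.*

*Proof* Let $\mathbf h$ enumerate $X$ and put $T:=D_{\mathbf h}F(a)$. Upper and lower Lipschitz bounds are preserved in (13). This gives (i), and (ii) follows from Theorem 2 (ii).

In case (iii), (16) gives $G_\alpha\circ F_\alpha=I_X$, whence $G_\alpha(k_\alpha)=h_\alpha$ for $\alpha<\tau$. So the induction leading to (16) applies also to $F\circ G$ along $(k_\alpha)_{\alpha<\tau}$, and it gives $T\circ G_\tau=I_Y$. Thus $T$ is onto and $S=T^{-1}$. □

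Note that for controlled mappings on separable or Asplund spaces, (iii) follows from the differentiability results of [22]. For Lipschitz mappings the classical linearization theorems need assumptions such as separability and the Radon–Nikodým property; see [4, Chaps. 6 and 7].

By (ii), a closed subspace of a Banach space is complemented as soon as there is a retraction onto it which is a morphism at one point of the subspace. Here too it is not enough to test with linear functionals. Let $d(x):=\limsup_n|x_n|$ for $x\in\ell_\infty$. The Lipschitz retraction of $\ell_\infty$ onto $c_0$ due to Lindenstrauss (see [4, Chap. 1]) can be written as
$$r(x)_n=\big(x_n\vee d(x)\big)-\big((-x_n)\vee d(x)\big).$$
So $y^*\circ r\in\mathrm{DL}(\ell_\infty)$ for every $y^*\in c_0^*$, while $c_0$ is not complemented in $\ell_\infty$.

## 6 The isomorphisms of $\mathrm{DC}(X)$ and $\mathrm{DL}(X)$

Let $\mathrm{DC}(X)$ be the space of differences of continuous convex functions on $X$. It is a vector lattice. It is also an algebra, since each of its elements is a difference of nonnegative continuous convex functions.

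**Theorem 3** *For real Banach spaces $X$ and $Y$ the following assertions are equivalent:*

(a) *$X$ and $Y$ are linearly isomorphic;*

(b) *there is an algebra isomorphism $\Theta:\mathrm{DC}(Y)\to\mathrm{DC}(X)$;*

(c) *there is a vector lattice isomorphism $\Theta:\mathrm{DC}(Y)\to\mathrm{DC}(X)$ with $\Theta1=1$;*

(d) *there is a vector lattice isomorphism $\Theta:\mathrm{DL}(Y)\to\mathrm{DL}(X)$ with $\Theta1=1$.*

*Every such $\Theta$ has the form $\Theta\phi=\phi\circ F$ for a bijection $F:X\to Y$. In case* (d), *$F$ extends to a bi-Lipschitz bijection $F^{**}:X^{**}\to Y^{**}$, and $(\Theta\phi)^{**}=\phi^{**}\circ F^{**}$ for all $\phi\in\mathrm{DL}(Y)$.*

*Proof* Clearly (a) implies the other assertions.

If $h\in\mathrm{CL}(\mathbb R)$ and $f_1,f_2$ are convex, then $h\circ(f_1-f_2)+(\operatorname{lip}h)(f_1+f_2)$ is convex. Take for $h$ an extension of $s\mapsto-\sqrt{s+\varepsilon}$ from $[0,\infty)$. We see that $\phi\in\mathrm{DC}(X)$ is nonnegative if and only if $\phi+\varepsilon$ is a square in $\mathrm{DC}(X)$ for every $\varepsilon>0$. Hence an isomorphism as in (b) is also one as in (c).

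Let $\mathcal A$ stand for $\mathrm{DC}$ or $\mathrm{DL}$. Let $\Sigma_X$ be the set of vector lattice homomorphisms $\chi:\mathcal A(X)\to\mathbb R$ with $\chi(1)=1$, endowed with the topology of pointwise convergence. The evaluations at points of $X$ are dense in $\Sigma_X$. Indeed, $\chi$ vanishes at $\max_{i\le k}|\phi_i-\chi(\phi_i)|$, and so this function has infimum $0$.

We claim that the evaluations are exactly the points of $\Sigma_X$ with a countable base of neighborhoods. Let $x\in X$. If $|\phi-\phi(x)|\le\varepsilon$ on the ball of radius $r$ centered at $x$, then
$$\big(|\phi-\phi(x)|-\varepsilon\big)\wedge\big(r-\|\cdot-x\|\big)\le0.$$
So $|\chi(\phi)-\phi(x)|\le\varepsilon$ whenever $\chi(\|\cdot-x\|)<r$. Hence the sets $\{\chi\mid\chi(\|\cdot-x\|)<1/n\}$ form a base at the evaluation at $x$. Conversely, if $\chi$ has a countable base, there are $x_n\in X$ with $\phi(x_n)\to\chi(\phi)$ for all $\phi\in\mathcal A(X)$. By Lemma 2, $(x_n)$ converges in norm, and $\chi$ is the evaluation at its limit.

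An isomorphism $\Theta$ as in (c) or (d) induces a homeomorphism of $\Sigma_X$ onto $\Sigma_Y$. By the claim, it restricts to a bijection $F:X\to Y$, and $\Theta\phi=\phi\circ F$. Both $F$ and $F^{-1}$ are then morphisms at every point, and (a) follows from Corollary 2 (iii). In case (d) they are morphisms on the whole spaces, so the last assertion follows from Theorem 1 and Corollary 1. □

The identification of points by countable bases is a known device in Banach–Stone theorems; see [13]. Note also that the ordered cone of convex functions is known to determine the space [3,9,14]. In those results the underlying point transformation turns out to be affine. In Theorem 3 it need not be affine even for $X=Y=\mathbb R$, and the linear isomorphism comes from Theorem 2.
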